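# Total Distance on Fully Occupied Square Grids: A Tight Additive Bound and Average Case Asymptotic Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-robot path planning, the sum $D$ of the start–goal distances is the standard lower bound on the total distance traveled. We ask how far the optimum can lie above $D$ on an obstacle-free $m\times m$ grid with a robot on each of its $n=m^2$ vertices. Known methods guarantee a constant multiple of $D$, and $D$ is typically of order $n^{3/2}$. We show that the largest possible difference is $\Theta(n^{5/4})$, and we give a deterministic polynomial time algorithm that stays within this bound. More generally, over instances with at most $N$ robots away from their goals, $8\le N\le n$, the largest difference is $\Theta(\min\{Nm,\,m^{3/2}\sqrt N\})$. For a uniformly random instance, a randomized polynomial time algorithm exceeds $D$ by $O(n\log n)$ in expectation, and its average approximation ratio is $1+O(\log n/\sqrt n)$. Our lower bound on the average difference is only $\Omega(\sqrt n)$. The algorithms do not keep the makespan small. We show that on some instances no solution is both asymptotically distance optimal and constant factor makespan optimal.

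## I. Introduction

The distance driven by a fleet of warehouse robots determines much of its energy use and wear. When the floor is nearly empty, each robot can follow a nearly shortest path. When it is completely full, a robot can advance only if a whole cycle of robots advances with it, and the other members of that cycle may have no wish to move. It is natural to expect that such crowding multiplies the distance by some constant larger than one.

Yu's SplitAndGroup algorithm [1] shows that the loss is at most a constant. On a fully occupied grid, its total distance for an average instance is within a constant factor of the sum $D$ of the start–goal distances. The algorithm is assembled from exchanges of adjacent robots. One exchange spends 14 moves to advance two robots by one edge each, so a constant factor is built into the method.

This paper asks whether the factor is also built into the problem. We call the amount by which the total distance exceeds $D$ the *overhead*. How large is the overhead that full occupancy forces, in the worst case and on average?

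On square grids the overhead turns out to be of lower order than the typical value of $D$. The robots can be carried along a few one-way streets that are kept full of robots heading the right way, with exchanges used only for getting on and off. More surprisingly, the simple balance between the cost of opening streets and the cost of reaching them cannot be improved in the worst case, although it can be improved substantially on average.

**Contributions.** For the fully occupied $m\times m$ grid with $n=m^2$, we prove the following.

1. The worst case overhead is $\Theta(n^{5/4})$, that is, $\Theta(\sqrt m)$ per robot. We also determine its order as a function of the number of misplaced robots. The upper bound is algorithmic (Theorem 3).
2. For a uniformly random instance, the expected overhead lies between $\Omega(\sqrt n)$ and $O(n\log n)$. For square grids, this replaces the constant factor on total distance in [1] by $1+o(1)$. The guarantee holds for the average of the optimality ratio over all instances, the stronger of the two senses considered in [1] (Theorem 8).
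3. On some instances, every solution with $O(m)$ makespan loses a constant factor in distance (Proposition 13).

**Organization.** Section II reviews related work. Section III fixes the model and two motion primitives. Section IV gives the worst case algorithm, and Section V proves the matching lower bound. Section VI treats the average case. Section VII discusses lower densities and makespan, and Section VIII concludes.

## II. Related Work

Yu and Rus [2] studied feasibility when robots rotate along fully occupied cycles. We use their three-step exchange, which is also the basic operation in [1].

Most later guarantees for dense instances concern makespan. Demaine et al. [3] and Yu [4] obtained worst case constant factor approximations on grids. Guo and Yu [5] obtained small explicit ratios for random instances at lower densities. Fekete et al. [6] treated simple polyominoes, and McManamon and Yu [7] treated several other graph classes.

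Minimizing total distance is NP-hard on general graphs, and it can conflict with minimizing makespan [8]. Geft and Halperin [9] showed that, on grids with obstacles and empty vertices, it is NP-hard even to decide whether the overhead is zero. On a fully occupied grid, a constant factor for every instance follows by simulating a token swapping algorithm [10], [11] with three-step exchanges, as recalled in Lemma 1. An additive guarantee on total distance is known for well-separated *unlabeled* discs [12]. For labeled robots on a fully occupied grid, we know of no earlier $1+o(1)$ guarantee and no earlier lower bound on the overhead that is superlinear in $n$.

Several of our ingredients have precedents. One-way lanes are used in [5], [13]. Finding a cycle of tokens that all want to advance is the idea behind the swap chains of [11]. Letting a vehicle follow the cycles of a permutation is standard in stacker crane and rearrangement problems [14], [15]. Lemma 10 is a weak form of the matching theorem of Ajtai, Komlós and Tusnády [16]. The dyadic rule in Lemma 9 is in the spirit of that work and of online thinning [17]. All statements needed for our bounds on the overhead are proved below.

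## III. Preliminaries

### A. Total Distance and Overhead

Let $G$ be the $m\times m$ grid with vertex set $V=[m]^2$, and let $n=m^2$. We assume $m\ge32$ throughout, and all implied constants are absolute. The vertex $(x,y)$ lies in column $x$ and row $y$, with $x$ increasing to the right and $y$ increasing downward. We write $\|\cdot\|$ for the $\ell_1$ norm.

A *configuration* is a bijection $X$ from the robots $1,\dots,n$ to $V$. In one *step*, each robot stays or crosses one edge. The result must be a configuration, and no edge may be crossed in both directions. A *move* is the crossing of one edge by one robot. A *plan* is a sequence of steps. Its *cost* is its number of moves, and its *makespan* is its number of steps.

**Problem 1 (Minimum Total Distance).** Given configurations $X_I$ and $X_G$, find a plan of least cost that takes $X_I$ to $X_G$.

Let $\mathrm{OPT}$ be this least cost, and put
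$$D(X)=\sum_i\|X(i)-X_G(i)\|,\qquad D=D(X_I).$$
The *overhead* of a solution is its cost minus $D$. The overhead of an instance is $\mathrm{OPT}-D\ge0$. A robot is *misplaced* if it is not at its goal.

### B. Two Motion Primitives

The first primitive is flexible but wasteful.

**Lemma 1.** (i) Two robots at distance $d$ can be exchanged at cost at most $28d$, with no net movement of any other robot. (ii) Any configuration $X$ can be taken to $X_G$ at cost at most $28D(X)$.

*Proof.* In a block with two rows and three columns, rotate the left square clockwise, then the right square clockwise, and then the boundary counterclockwise:
$$\begin{matrix}a&b&c\\d&e&f\end{matrix}\ \to\ \begin{matrix}d&a&c\\e&b&f\end{matrix}\ \to\ \begin{matrix}d&b&a\\e&f&c\end{matrix}\ \to\ \begin{matrix}b&a&c\\d&e&f\end{matrix}$$
This takes 14 moves. By symmetry, every edge of $G$ can play the role of $ab$. Performing $2d-1$ such exchanges along a shortest path gives (i).

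For (ii), let $c_1,\dots,c_j$ be vertices such that the robot on $c_i$ has goal $c_{i+1}$, cyclically. Exchange the robots on $c_i$ and $c_{i+1}$ for $i=j-1,\dots,1$. This brings all $j$ robots to their goals. Summing over the cycles proves the bound. ∎

The second primitive moves robots only in directions that we choose. A *one-way network* is a subgraph $H$ of $G$ in which each edge has a single direction. We place a bookkeeping token, called a *carrier*, on every vertex of $H$. The robot sharing a vertex with a carrier is its *load*.

**Lemma 2.** Suppose that every carrier selects an outgoing edge of $H$. Then there is a step in which a nonempty set of carriers cross their selected edges with their loads, while all other robots stay. Afterward, every vertex of $H$ again has one carrier.

*Proof.* The selected edges contain a directed cycle. It has length at least three because $H$ is one-way. Rotate it. ∎

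An exchange from Lemma 1 may replace the load of a carrier, but it never changes the position of a carrier. Lemma 2 does not let us choose which carriers advance, so the algorithms below work for any order of advancement.

## IV. Routing Robots with a Small Overhead

### A. Main Result

**Theorem 3.** Let $8\le N\le n$. Over all instances on the fully occupied $m\times m$ grid with at most $N$ misplaced robots,
$$\max\,(\mathrm{OPT}-D)=\Theta\big(\min\{Nm,\ m^{3/2}\sqrt N\}\big).$$
A solution whose overhead is within this bound can be computed in deterministic polynomial time. In particular, the largest overhead over all instances is $\Theta(n^{5/4})$.

It follows that the algorithm is a $(1+O(\varepsilon))$-approximation on every instance whose mean start–goal distance $D/n$ is at least $\sqrt m/\varepsilon$.

To see where the bound comes from, suppose that we open $k$ streets in each direction. This displaces $O(km)$ robots by $O(m)$ each. Bringing the misplaced robots to and from the streets costs $O(Nm/k)$. The two costs balance at $k=\sqrt{N/m}$.

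The difficulty is that a carrier without work is still pushed along by the others. We therefore stop as soon as one carrier runs out of work, and start again with a network suited to the smaller number of misplaced robots. One such *round* achieves the following.

**Lemma 4.** Let $X$ have exactly $N\ge400^2m$ misplaced robots. In polynomial time one can compute a plan from $X$ to a configuration $X'$ with at most $0.6N$ misplaced robots, of cost at most
$$D(X)-D(X')+O(m^{3/2}\sqrt N).$$

### B. Streets and Jobs

Put $k=\lfloor\sqrt{N/m}\rfloor$ and $\tau=4km$. Then $400\le k\le\sqrt m$ and $\tau\le N/100$.

**The streets.** Let $s_i=1+(i-1)\lfloor m/k\rfloor$ for $1\le i\le k$. Inside the square $[1,s_k+1]^2$, direct each row $s_i$ rightward and each row $s_i+1$ leftward. Direct each column $s_i$ upward and each column $s_i+1$ downward. These rows and columns form a one-way network $H$ with at most $\tau$ vertices.

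Call the vertices $(s_i,s_j)$ *ports*. Each port lies on a directed 4-cycle from which one can leave in any available direction. Hence the directed distance between two ports exceeds their grid distance by $O(1)$. Assign to each vertex of $G$ a nearest port, which is at distance $O(m/k)$.

**The jobs.** Let $W$ be the set of vertices outside $H$ that hold misplaced robots, so that $N-\tau\le|W|\le N$. For $w\in W$, let $g(w)$ be the goal of the robot on $w$. The vertex $g(w)$ also holds a misplaced robot, so it lies in $W$ or in $H$. Since $g$ is injective, some permutation $\sigma$ of $W$ agrees with $g$ at all but at most $\tau$ vertices.

Number $V$ along a Hamiltonian path of $G$. Write each cycle of $\sigma$ as $w,\sigma(w),\dots$, starting from its lowest numbered vertex. Concatenate the cycles in the order of these first vertices. The distances between the first vertices of consecutive cycles then sum to less than $n$.

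Cut the resulting list into $2\tau$ consecutive *jobs* whose sizes differ by at most one. A *run* is a maximal sublist contained in one cycle and one job. It is *broken* if it is not a whole cycle. There are at most $4\tau$ broken runs.

The *itinerary* of a job lists, for each of its runs $(u_1,\dots,u_j)$ in order, the entries
$$u_1,u_2,\dots,u_j,u_1.$$
Call $w\in W$ *regular* if the entry following its first occurrence is $g(w)$. An irregular vertex either has $\sigma(w)\ne g(w)$ or is last in a broken run. So at most $5\tau$ vertices are irregular.

### C. Carrying Out a Round

*Proof of Lemma 4.* Give each carrier a different job. For each entry $u$ of its itinerary, the carrier makes a *trip*: it follows a shortest directed path to the port of $u$, and then exchanges its load with the robot on $u$ by Lemma 1(i).

Whenever some carrier is at the end of its path, perform its exchange. Otherwise every carrier has a next edge, and we apply Lemma 2. A carrier that finishes its job takes an unissued one. The round ends the first time that none is available. There are at most $2N$ trips, each of cost $O(m)$, so the round is computed in polynomial time.

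**Progress.** Call a robot *delivered* if it starts on a regular vertex and both the trip that picks it up and the following trip are completed. The second trip deposits it on its goal. That entry is the last occurrence of its vertex in the itinerary, and no other job contains the vertex. Hence a delivered robot ends the round on its goal.

Any other robot with a net movement started on $H$, started on an irregular vertex, or is still a load. There are at most $7\tau$ such robots. If $D_0$ is the sum of the distances to their goals in $X$ of the delivered robots, then
$$D(X)-D(X')\ge D_0-14\tau m. \tag{1}$$

At the end, all $2\tau$ jobs have been issued and at least $\tau$ are finished. The finished jobs contain at least $|W|/2-\tau\ge N/2-1.5\tau$ vertices. So at least $N/2-6.5\tau$ robots are delivered. Only robots starting on $H$ can become newly misplaced. Thus $X'$ has at most $N/2+7.5\tau\le0.6N$ misplaced robots.

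**Cost.** A completed trip from an entry $u$ to the next entry $u'$ costs at most $\|u-u'\|+O(m/k)$. We distinguish three kinds of trips.

- Trips that complete a delivery. Their distances $\|u-u'\|$ sum to $D_0$.
- Completed trips from the first vertex of an unbroken run to the first vertex of the next run. Their distances sum to less than $n$.
- All other trips. Each of these begins a job, follows the first visit to an irregular vertex, leaves a broken run, or is unfinished. There are $O(\tau)$ of them, and each costs $O(m)$.

The cost is therefore at most $D_0+n+O(Nm/k+\tau m)$. Each of $n$, $Nm/k$ and $\tau m$ is $O(m^{3/2}\sqrt N)$, so (1) completes the proof. ∎

*Proof of the upper bound in Theorem 3.* If fewer than $400^2m$ robots are misplaced, Lemma 1(ii) solves the instance at cost $O(m\min\{N,m\})$, which is within the bound.

Otherwise, apply Lemma 4 until fewer than $400^2m$ robots are misplaced, and finish by Lemma 1(ii) at cost $O(m^2)$. There are $O(\log n)$ rounds. The terms $D(X)-D(X')$ sum to at most $D$. The error terms are bounded by a geometric series with sum $O(m^{3/2}\sqrt N)$. ∎

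## V. A Matching Lower Bound

An algorithm need not keep its streets fixed. It could open a few and slide them across the grid, as we do in Section VI. We construct an instance in which this does not help. Its traffic follows a single winding loop that crosses a region of robots already at their goals many times. Since the grid is full, the traffic can advance efficiently only if many of these crossings are in use at once.

### A. The Construction

Let $v=\lfloor m/20\rfloor$. Divide the first $20v$ columns into five zones of width $4v$. From left to right, these are $L$, the *first barrier*, $M$, the *second barrier*, and $R$.

Choose integers $K$ and $\Phi$ with
$$1\le K\le v,\qquad z=\lfloor v/K\rfloor,\qquad 1\le\Phi\le4vz,$$
and note that $v/2\le Kz\le v$. Define *bands* of $z$ consecutive rows as follows. Band $0$ starts at row $1$. For $1\le j\le2K$, band $j$ starts at row $8v+(2j-2)z+1$. Band $2K+1$ starts at row $16v+1$.

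Let $L_j,M_j,R_j$ be the intersections of band $j$ with the zones $L,M,R$. Consider the cyclic sequence of $4K+4$ blocks
$$R_0,\ L_0,\ (L_1,M_1,M_2,L_2),\ \dots,\ (L_{2K-1},M_{2K-1},M_{2K},L_{2K}),\ L_{2K+1},\ R_{2K+1}.$$

```
          zone L   barrier 1   zone M   barrier 2   zone R
band 0      L0 <------------------------------------- R0
            v                                         ^
band 1      L1 ----------------> M1                   |
                                 v                    |
band 2      L2 <---------------- M2                   |
            v                                         |
band 3      L3 ----------------> M3                   |
                                 v                    |
band 4      L4 <---------------- M4                   |
            v                                         |
band 5      L5 -------------------------------------> R5
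```

*Fig. 1. The cyclic sequence of blocks for $K=2$, not to scale.*

Mark $\Phi$ vertices in each block of the sequence, in the same relative positions. A robot on a marked vertex is a *traveler*, and its goal is the corresponding vertex of the next block. All other robots start at their goals. The start and goal of each traveler span a horizontal or vertical *segment*.

A *line* is a vertical line between two consecutive columns or a horizontal line between two consecutive rows. Each move crosses exactly one line. We use two families of lines.

- The *central lines* of the first barrier are at $x+\frac12$ for $5v\le x<7v$. Those of the second barrier are at $x+\frac12$ for $13v\le x<15v$.
- For $1\le j\le2K$, the lines of *level* $j$ are the $z$ horizontal lines at $y+\frac12$ for $8v+(2j-1)z\le y<8v+2jz$. They lie between bands $j$ and $j+1$, and between rows $8v$ and $12v$.

A line of level $j$ meets the segments of exactly $2\Phi$ travelers. Of these, $\Phi$ go up in zone $R$. The other $\Phi$ go down, in zone $M$ if $j$ is odd and in zone $L$ if $j$ is even.

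### B. The Cost of Entering a Barrier

**Lemma 5.** Consider any instance in which all robots that start in the first barrier are at their goals. Suppose that at some time in a solution, $\mu$ robots that started outside this barrier occupy columns $5v,\dots,7v$. Then the solution has overhead at least $\mu v$.

*Proof.* Give a robot in column $x$ the weight
$$f(x)=\max\{0,\ \min\{x-4v,\ 8v+1-x\}\}.$$
The total weight is constant because every vertex is occupied. The robots from outside start with weight zero, and at the given time they have total weight at least $\mu v$. So the robots from inside have lost at least $\mu v$ in total. A move changes a weight by at most one, and all moves of the robots from inside count toward the overhead. ∎

### C. The Cost of Keeping a Barrier Closed

Fix a solution of the constructed instance, with overhead $\Delta$. Call a move *necessary* if it is the robot's first crossing of a line that separates its start from its goal. Exactly $D$ moves are necessary, so exactly $\Delta$ are not.

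Call a traveler *stray* if it is ever at distance at least $v$ from its segment. A move is *good* if it is a necessary move of a traveler that is not stray. All other moves are *bad*.

**Lemma 6.** There are at most $11\Delta$ bad moves. Moreover, let $\xi$ and $\xi'$ be central lines of the first and second barriers, and let $\eta_j$ be a line of level $j$ for $1\le j\le 2K$. Then:

(a) The good moves across $\eta_j$ to the left of $\xi'$ are exactly the good downward moves across $\eta_j$. They lie to the left of $\xi$ if $j$ is even, and between $\xi$ and $\xi'$ if $j$ is odd.

(b) No good move crosses $\xi'$ between $\eta_1$ and $\eta_{2K}$.

*Proof.* A stray traveler makes at least $2v$ moves that are not necessary, and at most $20v$ that are. So stray travelers make at most $10\Delta$ necessary moves in total, which gives the count.

Consider a vertical traveler that is not stray. It stays in columns at most $5v-1$ if it belongs to $L$, in columns $7v+2,\dots,13v-1$ if it belongs to $M$, and in columns at least $15v+2$ if it belongs to $R$. This gives (a).

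Only segments in bands $0$ and $2K+1$ cross $\xi'$. Their travelers, if not stray, stay above row $2v$ or below row $15v$. This gives (b). ∎

**Proposition 7.** Every solution of the constructed instance has overhead
$$\Delta\ge\min\{Kv^2/2,\ \Phi v/99\}.$$

*Proof.* By Lemma 5, we may assume that columns $5v,\dots,7v$ never contain more than $Kv/2$ travelers.

Let $B\le11\Delta$ be the number of bad moves. Write $\beta_t$ for the number of bad moves in step $t$, and $\beta_t(\ell)$ for the number of these that cross a line $\ell$. Put $\beta(\ell)=\sum_t\beta_t(\ell)$.

**Choosing the lines.** Let $\xi'$ minimize $\beta$ among the central lines of the second barrier. Let $\eta_j$ minimize $\beta$ among the lines of level $j$, and let $j^*$ minimize $\beta(\eta_j)$. Then
$$\beta(\xi')\le\frac B{2v},\qquad \sum_{j=1}^{2K}\beta(\eta_j)\le\frac Bz\le\frac{2KB}v,\qquad \beta(\eta_{j^*})\le\frac Bv. \tag{2}$$

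Now fix a step $t$. By our assumption, at most $Kv/2$ good moves cross the $2v$ central lines of the first barrier in this step. So at least $v$ of these lines are crossed by at most $K/2$ good moves each. Among them, choose a line $\xi$ with $\beta_t(\xi)\le\beta_t/v$. At most $K/2+\beta_t/v$ moves cross $\xi$ in step $t$.

**Conservation in one step.** Let $a_j$ be the number of downward moves minus the number of upward moves across $\eta_j$ to the left of $\xi$ in step $t$. Define $b_j$ in the same way with $\xi'$ in place of $\xi$, and put $b(t)=b_{j^*}$. By Lemma 6(a),
$$|a_j|\le\beta_t(\eta_j)\ \text{ for odd } j,\qquad |b_j-a_j|\le\beta_t(\eta_j)\ \text{ for even } j. \tag{3}$$

The number of robots in any rectangle is constant. Apply this to the rectangle to the left of $\xi'$ between $\eta_j$ and $\eta_{j^*}$. By Lemma 6(b),
$$|b(t)-b_j|\le\beta_t(\xi'). \tag{4}$$
Apply it also to the rectangles to the left of $\xi$ between $\eta_j$ and $\eta_{j+1}$, for odd $j$. Their right sides are disjoint parts of $\xi$, so
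$$\sum_{j\text{ odd}}|a_{j+1}-a_j|\le\frac K2+\frac{\beta_t}v. \tag{5}$$

For each odd $j$, (3) and (4) give
$$|b(t)|\le\beta_t(\xi')+\beta_t(\eta_{j+1})+|a_{j+1}-a_j|+\beta_t(\eta_j).$$
Average over the $K$ odd values of $j$ and use (5):
$$|b(t)|\le\frac12+\varepsilon_t,\qquad\text{where}\quad \varepsilon_t=\frac{\beta_t}{Kv}+\beta_t(\xi')+\frac1K\sum_{j=1}^{2K}\beta_t(\eta_j).$$
Since $b(t)$ is an integer, this implies $|b(t)|\le2\varepsilon_t$.

**Summing over time.** By (2),
$$\sum_t|b(t)|\le2\Big(\frac Bv+\frac B{2v}+\frac{2B}v\Big)=\frac{7B}v.$$
On the other hand, $\Phi$ necessary downward moves cross $\eta_{j^*}$. At least $\Phi-\beta(\eta_{j^*})$ of them are good, and these lie to the left of $\xi'$. Every upward move across $\eta_{j^*}$ to the left of $\xi'$ is bad. Hence
$$\sum_t b(t)\ge\Phi-2\beta(\eta_{j^*})\ge\Phi-\frac{2B}v.$$
Together these give $\Phi\le9B/v\le99\Delta/v$. ∎

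*Proof of the lower bound in Theorem 3.* The constructed instance has $(4K+4)\Phi\le8K\Phi$ misplaced robots.

If $8\le N<8v$, take $K=1$ and $\Phi=\lfloor N/8\rfloor$. Proposition 7 gives overhead $\Omega(Nm)$.

If $N\ge8v$, take
$$K=\Big\lfloor\sqrt{\min\{N/(8v),\ v\}}\Big\rfloor,\qquad\Phi=Kv.$$
Then $z\ge K$, so $\Phi\le4vz$, and also $8K\Phi\le N$. Since $N\le m^2\le1600v^2$, we have $K=\Omega(\sqrt{N/m})$. The overhead is at least $Kv^2/99=\Omega(m^{3/2}\sqrt N)$. ∎

This section never uses the rule against crossing an edge in both directions. The lower bound therefore also holds when adjacent robots may swap directly.

## VI. The Average Case

### A. Main Result

**Theorem 8.** On the fully occupied $m\times m$ grid, fix $X_I$ and let $X_G$ be uniformly random. There is a randomized polynomial time algorithm that always returns a solution, and whose cost $C$ satisfies
$$\mathbb E[C-D]=O(n\log n),\qquad \mathbb E\Big[\frac C{\mathrm{OPT}}\Big]=1+O\Big(\frac{\log n}{\sqrt n}\Big).$$
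The expectations are over $X_G$ and the algorithm's random choices, and the ratio is taken to be $1$ when $X_I=X_G$. Moreover, $\mathbb E[\mathrm{OPT}-D]=\Omega(\sqrt n)$.

Since $\mathbb ED=\frac23(m^3-m)$, the average optimum is $\frac23n^{3/2}+O(n\log n)$.

The algorithm uses a single street that sweeps across the grid, once for horizontal travel and once for vertical travel. It has three components:

- an online rule that spreads destinations evenly over the columns (Lemma 9);
- a replacement of the goals by nearby independent points (Lemma 10);
- the sweep itself (Lemma 11).

Put $\Lambda=4\lceil\log_2m\rceil$, and note that $m>\Lambda+4$.

### B. Balancing Destinations

**Lemma 9.** There is a deterministic polynomial time rule that reads $Y_1,Y_2,\dots\in[m]$ and outputs $Y'_t\in[m]$ upon reading $Y_t$, with the following properties. Let $q_x(t)$ be the number of $s\le t$ with $Y'_s=x$.

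(i) For every input and all $x$ and $t$, $\ |q_x(t)-t/m|\le\Lambda$.

(ii) If the inputs are independent and uniform, then $\mathbb E\sum_{s\le t}|Y_s-Y'_s|\le\Lambda t$.

*Proof.* Starting from $[m]$, recursively split each interval $I$ with $|I|\ge2$ into intervals $I_0$ and $I_1$ of sizes $\lfloor|I|/2\rfloor$ and $\lceil|I|/2\rceil$. Let $c(I)$ count the outputs so far that lie in $I$, and put
$$\alpha_I=|I_0|/|I|,\qquad Z_I=c(I_0)-\alpha_I\,c(I).$$
An output in $I_0$ raises $Z_I$ by $1-\alpha_I$, and an output in $I_1$ lowers it by $\alpha_I$. Both amounts lie in $[\frac13,\frac23]$.

On input $Y$, descend from $[m]$ to a singleton, which is the output. At an interval $I$, if $Y\in I$ and $|Z_I|<|I|$, enter the child containing $Y$. Otherwise make a *correction*: enter $I_1$ if $Z_I>0$, and $I_0$ if $Z_I\le0$.

The rule keeps $|Z_I|\le|I|+1$. For a child $J$ of $I$, we therefore have
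$$\Big|\frac{c(J)}{|J|}-\frac{c(I)}{|I|}\Big|=\frac{|Z_I|}{|J|}\le4.$$
Summing along the path from $[m]$ to $\{x\}$ proves (i).

Call a correction at $I$ a *diversion* if $Y\in I$. If the output differs from $Y$, there was a diversion at the smallest interval $I$ of the recursion that contains both, and the error is less than $|I|$.

Consider the change in $Z_I^2$ when a descent passes through $I$. A diversion changes it by at most $1-\frac23|I|$. Any other correction changes it by at most $1$. Given the past, the event that the descent passes through $I$ without a correction there is either empty or equal to $\{Y\in I\}$, because all values in $I$ are treated alike above $I$. On this event the increment of $Z_I$ has mean zero, so $Z_I^2$ grows by at most $1$ in expectation.

Since $Z_I^2$ starts at zero and is nonnegative, after $t$ inputs
$$|I|\cdot\mathbb E[\text{number of diversions at }I]\le\tfrac32\,\mathbb E\,c(I).$$
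At each depth, the counts $c(I)$ sum to at most $t$. Summing over all intervals proves (ii). ∎

**Lemma 10.** Given $n$ independent uniform points of $V$, one can compute in polynomial time a bijection between the points and $V$ whose total length is $O(n\log m)$ in expectation.

*Proof.* Sort the points by row, breaking ties by index, and let $(Y_t,y_t)$ be the $t$-th point. If $F(y)$ counts the points in rows $1,\dots,y$, then
$$\sum_t\big|y_t-\lceil t/m\rceil\big|=\sum_{y=1}^m|F(y)-ym|.$$
Each $F(y)$ is binomial with mean $ym$ and variance at most $n/4$. So this sum has expectation at most $n/2$.

The columns $Y_t$ are independent and uniform. Apply Lemma 9, and for $t\le m(m-\Lambda)$ match the $t$-th point to the vertex $(Y'_t,\,q_{Y'_t}(t))$. These vertices are distinct. By (i), they lie in $V$, and their rows are within $\Lambda+1$ of $\lceil t/m\rceil$. By (ii), the horizontal errors total $O(n\Lambda)$ in expectation. Match the remaining $m\Lambda$ points arbitrarily, at length at most $2m$ each. ∎

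### C. The Sweep

**Lemma 11.** Let robot $i$ be at $(x_i,y_i)$ in a fixed configuration, and let the *targets* $p_1,\dots,p_n\in[m]$ be independent and uniform. There is a deterministic polynomial time procedure that, given the targets, computes a plan ending at positions $(x'_i,y'_i)$ such that
$$\mathbb E[\text{cost}]\le\mathbb E\sum_i|x_i-p_i|+O(n\log m),\qquad \mathbb E\sum_i\big(|x'_i-p_i|+|y'_i-y_i|\big)=O(n\log m).$$

*Proof.* **The belt.** The *belt at depth* $h$ is a one-way network on rows $h+1$ and $h+2$. The upper row is directed rightward and the lower row leftward. The vertical edge in column $x$ is directed downward if $x$ is even or $x=m$, and upward otherwise. From column $x$, a carrier can reach any column $x'$ in at most $|x-x'|+5$ moves.

In each column, number the $m-2$ positions outside the belt from top to bottom, and call them *slots*. Slot $r$ is in row $r$ if $r\le h$, and in row $r+2$ otherwise. To *lower* the belt, move each robot in row $h+3$ up past the two belt robots in its column, using two adjacent exchanges. We let the carriers and their paths shift down with the belt. Lowering costs $O(m)$, and it preserves every load and the content of every slot.

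**The procedure.** Start at depth $0$. The $2m$ initial loads, in a fixed order, are the first *passengers*. Let $Y_t$ be the target of the $t$-th passenger, and obtain $Y'_t$ from Lemma 9.

The carrier of this passenger follows a shortest directed path to column $Y'_t$. There it performs a *service*: it exchanges its load with the robot in the lowest numbered slot of that column that has not yet been served. The new load becomes the next passenger.

Perform a service whenever one is due, and apply Lemma 2 otherwise. Break ties by a fixed rule that depends only on the carriers and their paths. Lower the belt after every $m$-th service, and stop after $S=m(m-\Lambda-4)$ services.

**The services are cheap.** Suppose that $s<S$ services have been performed. There have been $s+2m$ passengers, and the depth is $h_s=\lfloor s/m\rfloor$. Let the next service use slot $r_s$ of column $x$. By Lemma 9(i),
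$$r_s\le q_x(s+2m)\le s/m+2+\Lambda<m-2.$$
So the slot exists, and $r_s-h_s\le\Lambda+3$.

Each slot number is used at most $m$ times, which gives $\sum_s r_s\ge\sum_s h_s$. The negative terms $r_s-h_s$ therefore have total magnitude at most that of the positive terms, and
$$\sum_s|r_s-h_s|\le2(\Lambda+3)n.$$
A service costs $O(1+|r_s-h_s|)$ by Lemma 1(i). All services and lowerings together cost $O(n\log m)$.

**Travel and final error.** The $t$-th passenger is a new robot whose identity is determined by $Y_1,\dots,Y_{t-1}$. Hence the $Y_t$ are independent and uniform, and Lemma 9(ii) gives $\mathbb E\sum_t|Y_t-Y'_t|=O(n\log m)$.

If robot $i$ is the $t$-th passenger, it boards in column $x_i$. It then makes at most $|x_i-p_i|+|Y_t-Y'_t|+5$ moves on the belt. This proves the cost bound.

At most five of these moves are vertical. So the whole plan has $O(n\log m)$ vertical moves, which bounds $\sum_i|y'_i-y_i|$. Each of the $S$ deposited passengers ends in its column $Y'_t$. The other $m(\Lambda+4)$ robots have horizontal error at most $m$ each. This proves the second bound. ∎

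### D. Optimality Guarantees

*Proof of Theorem 8.* **Overhead.** Sample $n$ independent uniform points of $V$, independently of $X_G$, and match them to $V$ by Lemma 10. Let $P_i$ be the point matched to $X_G(i)$. Then
$$\mathbb E\sum_i\|P_i-X_G(i)\|=O(n\log m). \tag{6}$$
Given the sample, $P_1,\dots,P_n$ is a uniformly random reordering of it, because $X_G$ is uniform. So the $P_i$ are themselves independent and uniform in $V$.

Apply Lemma 11 with the columns of the $P_i$ as targets. The resulting configuration depends only on these columns, so it is independent of the rows of the $P_i$. Condition on the columns, and apply Lemma 11 again with the two axes interchanged and with the rows of the $P_i$ as targets.

The first sweep changes the rows of the robots by $O(n\log m)$ in total, in expectation. So the two sweeps have expected cost at most
$$\mathbb E\sum_i\|X_I(i)-P_i\|+O(n\log m)\le\mathbb ED+O(n\log m),$$
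where we used (6). After both sweeps, the expected total distance of the robots from the points $P_i$ is $O(n\log m)$. By (6), the same holds for their distance from their goals. Lemma 1(ii) finishes the solution at expected cost $O(n\log m)$.

**Ratio.** The algorithm returns the cheaper of this solution and the solution that Lemma 1(ii) gives directly. Thus $C\le28D$ always. With $\lambda=10/m$, we have $\sum_{a\in\mathbb Z}e^{-\lambda|a|}\le1+2/\lambda\le m/4$. Therefore
$$\mathbb E\,e^{-\lambda D}\le\frac{(m/4)^{2n}}{n!}\le\Big(\frac e{16}\Big)^n,\qquad \Pr\Big[D\le\frac{nm}{10}\Big]\le\Big(\frac{e^2}{16}\Big)^n\le2^{-n}.$$
Since $\mathrm{OPT}\ge D$,
$$\mathbb E\Big[\frac C{\mathrm{OPT}}\Big]\le1+\frac{10\,\mathbb E[C-D]}{nm}+28\cdot2^{-n}=1+O\Big(\frac{\log m}m\Big).$$

**Lower bound.** Fix a row. The number of robots with both start and goal in this row is hypergeometric, and it converges in distribution to a Poisson variable with mean $1$. So it is at least $2$ with probability bounded away from zero.

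On this event, consider the two such robots with the leftmost starts. By symmetry, their goals are in reversed order with probability $\frac12$. Two robots cannot change their order while both stay in one row. So one of them must then leave the row, which adds at least $2$ to the overhead. Different rows involve different robots, and summing over the rows gives $\mathbb E[\mathrm{OPT}-D]=\Omega(m)$. ∎

## VII. Extensions

### A. Lower Densities

The upper bounds carry over when configurations are only required to be injective.

**Corollary 12.** For $r\le n$ robots on the $m\times m$ grid, a solution with overhead $O(m^{3/2}\sqrt r)$ can be computed in polynomial time. If the goal configuration is uniformly random, expected overhead $O(n\log n)$ can be achieved in randomized polynomial time.

*Proof.* Fill the empty vertices with virtual robots, solve the full instance, and erase the virtual robots. Every robot travels at least its start–goal distance, so erasing does not increase the overhead.

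For the first claim, let a virtual robot keep its start as its goal unless that vertex is the goal of a real robot. Then at most $2r$ robots are misplaced, and Theorem 3 applies. For the second claim, assign the unused goals to the virtual robots uniformly at random and apply Theorem 8. ∎

### B. The Price of a Small Makespan

Every instance on the fully occupied $m\times m$ grid has a solution with makespan $O(m)$ [1]. Our plans do not have this property, and in the worst case they cannot.

**Proposition 13.** The fully occupied $m\times m$ grid has an instance with $\mathrm{OPT}=(1+O(m^{-1/2}))D$ on which every solution with makespan $T$ costs at least
$$\Big(1+\frac m{160\,T}\Big)D.$$

*Proof.* In the notation of Section V, let the robots in zones $L$ and $M$ trade places by horizontal translation, in all $m$ rows. All other robots start at their goals. There are $8vm$ misplaced robots, each at distance $8v$ from its goal. So $D=64v^2m$, and Theorem 3 gives the first claim.

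Each misplaced robot crosses all $2v$ central lines of the first barrier. Some step therefore contains at least $16v^2m/T$ such crossings. These are made by distinct robots in columns $5v,\dots,7v$. By Lemma 5, the overhead is at least $16v^3m/T=vD/(4T)$, and $v\ge m/40$. ∎

## VIII. Conclusion and Future Work

On a fully occupied square grid, the minimum total distance exceeds the sum of the start–goal distances by $\Theta(\sqrt m)$ per robot in the worst case, and by $O(\log m)$ per robot on average. Both upper bounds are attained in polynomial time, the second with randomization. For a typical instance, full occupancy therefore costs only a vanishing fraction of the distance traveled.

We have not determined the order of the average overhead, which lies between $\sqrt n$ and $n\log n$. An upper bound of $o(n)$ would mean that almost all robots can follow exact shortest paths. It also remains to find the worst case exponent in three or more dimensions, and to decide whether the trade-off in Proposition 13 is tight.
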